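# The Price of Learning the Insensitivity Parameter in Passive-Aggressive Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Passive-Aggressive (PA) regression has bounded cumulative squared ε-insensitive loss when some linear predictor fits every target to within ε and the algorithm is given ε. We determine how much of this guarantee can be kept when ε is not given. We study proper algorithms, which, like PA, fix a weight vector before seeing the instance. The instances and the competitor lie in the unit ball of $\mathbb R^n$, the horizon $T$ is known, and loss is measured at the smallest feasible ε. The minimax loss is bounded for $n\le3$ and has order $T^{1/4-1/(n+1)}$ for every fixed $n\ge4$. With no restriction on the dimension, its order is $T^{1/4}$. Requiring instances of unit norm shifts these rates by exactly one dimension. Properness is essential, since an improper algorithm has loss $O(\log 2n)$ for every $T$.

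## 1. Introduction

This paper proves a lower bound on the cost of learning the insensitivity parameter in online regression, and gives algorithms that attain its rate in every dimension.

Our starting point is the PA family of Crammer et al. (2006), which builds on Herbster (2001). PA regression projects its weight vector onto the set of vectors that fit the latest example to within ε. Suppose that the instances have norm at most $R$ and that some $\mathbf u$ fits all examples to within ε. Theorem 2 and Lemma 6 of Crammer et al. then bound the cumulative squared ε-insensitive loss by $\|\mathbf u\|^2R^2$, however long the sequence is. The user must supply ε.

In uniclass prediction, ε is the radius of a ball, and Crammer et al. argue that it can be learned together with the center at no real cost. Since their other arguments treat uniclass prediction and regression alike, one may ask whether this holds for regression too. We measure the algorithm's loss at the best ε in hindsight, so that it gains nothing by inflating its own estimate. The algorithm must be *proper*, meaning that it chooses a weight vector before seeing the instance. All PA variants are proper.

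For instances and competitors in the unit ball and a known horizon, we obtain the following orders of minimax loss.

| Instances | Bounded loss | Larger fixed $n$ | Unrestricted $n$ |
|---|---|---|---|
| norm at most 1 | $n\le3$ | $T^{1/4-1/(n+1)}$ | $T^{1/4}$ |
| norm exactly 1 | $n\le4$ | $T^{1/4-1/n}$ | $T^{1/4}$ |

The lower bounds allow unlimited memory and computation. Hence no rule for tuning ε, restarting or averaging can restore the PA guarantee. The gap between the upper and lower bounds is a factor of $O(n)$, with no logarithms of $T$.

Adapting ε to the data is an old idea. It appears in ν-support vector regression (Schölkopf et al., 2000) and its online version (Kivinen et al., 2004), which aim for a prescribed fraction of examples outside the tube. In adaptive control the tube is called a dead zone and is classically set from a known disturbance bound (Peterson and Narendra, 1982). The closest precedent for our adversary is the bursting scenario of Tsakalis (1997), in which poorly exciting data let an estimator drift and a change of input then exposes it. Our adversary repeats this pattern against an arbitrary proper algorithm while barely raising the noise level. We know of no earlier minimax rate for proper algorithms in this problem.

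Several of our tools are classical. The algorithms draw on level methods (Lemaréchal et al., 1995) and the center of gravity method (Levin, 1965). Phases built on sublevel sets also appear in optimization over nested feasible sets (see Sarkar and Chakrabartty, 2026). Counting spherical caps comes from convex approximation (Dudley, 1974), and our ordering of the caps is in the spirit of space-filling tours (Platzman and Bartholdi, 1989). A gap between proper and improper learning is also known for logistic regression (Hazan et al., 2014; Foster et al., 2018).

Sec. 2 defines the problem. Sec. 3 presents three algorithms and Sec. 4 analyzes them. The lower bound is proved in Sec. 5. Sec. 6 treats normalized instances, Sec. 7 treats improper and uniclass prediction, and Sec. 8 concludes.

## 2. Problem Setting

Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$. On round $t=1,\dots,T$, a proper algorithm chooses $\mathbf w_t\in\mathbb R^n$ based on earlier examples. It then receives $\mathbf x_t\in\mathbb B$, predicts $\hat y_t=\mathbf w_t\cdot\mathbf x_t$, and receives $y_t\in\mathbb R$. Define

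$$f_t(\mathbf w)=|y_t-\mathbf w\cdot\mathbf x_t|,\qquad \varepsilon^\star=\min_{\mathbf u\in\mathbb B}\max_{t\le T}f_t(\mathbf u),\qquad \ell_t=\big(|y_t-\hat y_t|-\varepsilon^\star\big)_+ .$$

Let $V(n,T)$ be the infimum, over proper algorithms, of the supremum of $\sum_t\ell_t^2$ over sequences. The algorithm knows $n$ and $T$ but not $\varepsilon^\star$. If it were given $\varepsilon^\star$, PA would guarantee $\sum_t\ell_t^2\le1$. Other known bounds $\|\mathbf u\|\le U$ and $\|\mathbf x_t\|\le R$ multiply all results by $U^2R^2$.

We consider deterministic algorithms. Randomization does not reduce the expected loss, because the loss is convex and $\mathbf w_t$ can be replaced by its mean given the past examples. We always have $V(n,T)\ge1$: take a unit instance, choose a label $\pm1$ at distance at least 1 from the first prediction, and repeat this example. All constants hidden by $O$ and $\Omega$ are absolute.

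## 3. Regression Algorithms

For $t=1,\dots,T+1$, put

$$F_t(\mathbf w)=\max_{s<t}f_s(\mathbf w),\qquad a_t=\min_{\mathbf w\in\mathbb B}F_t(\mathbf w),\qquad g_t=\varepsilon^\star-a_t,$$

with $F_1=0$. Let $\mathbf m_t$ attain the minimum. The estimates $a_t$ are nondecreasing, and $a_{T+1}=\varepsilon^\star$.

The simplest algorithm plays $\mathbf m_t$. This vector can move a long way when $a_t$ hardly changes, so the other two algorithms allow some slack above $a_t$. A fixed slack would incur loss forever, so they reduce it while $a_t$ stagnates. Throughout, $N=T^{1/4}$ and $S=\lceil N^3\rceil$.

> INPUT: slack $\delta\in(0,1]$
>
> A *phase* is a maximal interval of indices with the same value of $\lfloor a_t/\delta\rfloor$.
>
> For $t=1,2,\dots$
> - if $t$ is the $i$th index of its phase, set $k_t=\lceil i/S\rceil$
> - set $\theta_t=a_t+\delta/k_t$ and $K_t=\{\mathbf w\in\mathbb B:F_t(\mathbf w)\le\theta_t\}$
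> - choose $\mathbf w_t$ to be
>   - $\mathbf m_t$ (Leader)
>   - the point of $K_t$ with the smallest norm (Min-Norm)
>   - the center of gravity of $K_t$ (Centroid)

*Figure 1: Three proper algorithms. Leader does not use the slack, and in its analysis we take $\delta=0$.*

## 4. Analysis

The analysis rests on two lemmas. The first controls the slack and the growth of the sets $K_t$. Define

$$\rho_t=\max\Big\{1,\ \frac{\theta_{t+1}-a_t}{\theta_t-a_t}\Big\}.$$

**Lemma 1** *For every sequence and every $\delta\in(0,1]$:*

*(a) $\sum_{t=1}^{T+1}(\theta_t-\varepsilon^\star)_+^2\le8N^3\delta^2$.*

*(b) $K_t\cup K_{t+1}\subseteq\mathbf m_t+\rho_t(K_t-\mathbf m_t)$.*

*(c) If $g_{t_0}\le g$, then $\sum_{t=t_0}^T\ln\rho_t\le3g/\delta+8N$.*

**Proof** (a) A term is positive only if $a_t\in(\varepsilon^\star-\delta,\varepsilon^\star]$, which happens in at most two phases. Each phase contributes at most $S\delta^2\sum_k k^{-2}\le4N^3\delta^2$.

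(b) Every $\mathbf w\in K_t\cup K_{t+1}$ satisfies $F_t(\mathbf w)\le a_t+\rho_t(\theta_t-a_t)$. By convexity, $\mathbf m_t+(\mathbf w-\mathbf m_t)/\rho_t\in K_t$.

(c) Write $\Delta_t=a_{t+1}-a_t$, and consider a phase in which the largest $k_t$ is $k$. If $t$ and $t+1$ both belong to it, then $\ln\rho_t\le k\Delta_t/\delta$, and these terms sum to at most $k$. If $t$ is its last index, then $\rho_t=k(1+\Delta_t/\delta)$, so $\ln\rho_t\le k+\Delta_t/\delta$.

The indices from $t_0$ onward meet at most $g/\delta+2$ phases. Their values of $k$ sum to at most $g/\delta+2+(T+1)/S\le g/\delta+4N$. Since $\sum_{t\ge t_0}\Delta_t\le g$, the claim follows. ∎

The second lemma is geometric. A sequence $\mathbf z_1,\mathbf z_2,\dots$ in the unit ball is a *chain with depths* $d_i\in[0,2]$ if there are vectors $\boldsymbol\nu_i$ of norm at most 1 such that

$$\boldsymbol\nu_i\cdot(\mathbf z_i-\mathbf z_j)\ge d_i\qquad\text{for all }i<j.$$

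**Lemma 2** *A finite chain in $\mathbb R^n$ satisfies $\sum_i d_i^{\,p}\le8^p$, where $p=(n+1)/2$.*

**Proof** Discard points of depth zero and rescale each $\boldsymbol\nu_i$ to unit length, choosing the last one arbitrarily. The cap

$$C_i=\{\mathbf z_i+\mathbf b:\ \mathbf b\in\mathbb B,\ \boldsymbol\nu_i\cdot\mathbf b>1-d_i\}$$

misses $\mathbf z_j+\mathbb B$ for every $j>i$. The caps are therefore disjoint subsets of $2\mathbb B$.

Put $\lambda=d_i/2$ and take $\boldsymbol\nu_i$ as the first axis. The map $(b_1,\mathbf b')\mapsto(1-\lambda+\lambda b_1,\sqrt\lambda\,\mathbf b')$ sends the interior of $\mathbb B$ into $C_i-\mathbf z_i$, because $(1-\lambda+\lambda b_1)^2\le1-\lambda+\lambda b_1^2$. Its determinant is $\lambda^p$. Comparing volumes gives $\sum_i(d_i/2)^p\le2^n\le4^p$. ∎

We record three facts common to the algorithms of Fig. 1. First, $\ell_t\le2$, since $\mathbf w_t\in\mathbb B$ and $f_t$ is 1-Lipschitz.

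Second, if $\ell_t>0$ then $|y_t|>\varepsilon^\star-1$, and hence $a_{t+1}\ge|y_t|-1>\varepsilon^\star-2$. So $g_t<2$ after the first round of positive loss. We call the later rounds of positive loss *active*.

Third, let $\boldsymbol\nu_t=\operatorname{sign}(\hat y_t-y_t)\mathbf x_t$. If $\ell_t>0$ and $s>t$, then

$$\boldsymbol\nu_t\cdot(\mathbf w_t-\mathbf w_s)\ \ge\ f_t(\mathbf w_t)-f_t(\mathbf w_s)\ \ge\ \ell_t+g_s-\delta. \tag{1}$$

**Theorem 3** *If $n\le3$, Leader satisfies $\sum_t\ell_t^2\le64$.*

**Proof** By Eq. (1) with $\delta=0$, the weight vectors on rounds of positive loss form a chain with depths $\ell_t$. Lemma 2 bounds the $p$-norm of the losses by 8, and $p\le2$. ∎

**Theorem 4** *In every dimension, Min-Norm with $\delta=1/N$ satisfies $\sum_t\ell_t^2\le134\,T^{1/4}$.*

**Proof** By Lemma 1(b), the point $\mathbf z=\mathbf m_t+(\mathbf w_{t+1}-\mathbf m_t)/\rho_t$ lies in $K_t$. Thus $\mathbf w_t\cdot(\mathbf z-\mathbf w_t)\ge0$. Also $\|\mathbf z-\mathbf w_{t+1}\|\le2(1-1/\rho_t)\le2\ln\rho_t$. Together these give

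$$\|\mathbf w_{t+1}-\mathbf w_t\|^2\le\|\mathbf w_{t+1}\|^2-\|\mathbf w_t\|^2+4\ln\rho_t .$$

Sum this over all rounds after the first round of positive loss. By Lemma 1(c) with $g=2$, the sum is at most $1+56N$. Since $f_t(\mathbf w_{t+1})\le\theta_{t+1}$, we have

$$\ell_t\le(\theta_{t+1}-\varepsilon^\star)_++\|\mathbf w_{t+1}-\mathbf w_t\|.$$

Lemma 1(a) now bounds the total loss by $4+16N+2(1+56N)\le134N$. ∎

We analyze Centroid in a form that will also cover normalized instances. Let $Q(h)$ be the number of active rounds with $\max\{\ell_t,g_t\}\in(h,2h]$.

**Lemma 5** *Let $p\ge5/2$, and run Centroid with $\delta=N^{-1-1/p}$. If $Q(h)\le A(32/h)^p$ for all $h\ge2\delta$, then $\sum_t\ell_t^2=O\big((A+n)N^{1-2/p}\big)$.*

**Proof** Set $h_0=32N^{-1/p}=32N\delta$. Active rounds with $\max\{\ell_t,g_t\}>h_0$ contribute at most

$$\sum_{i\ge0}(2^{i+1}h_0)^2\,AN2^{-ip}=O(ANh_0^2).$$

Call round $t$ a *cut* if $f_t(\mathbf w_t)>\theta_{t+1}$. By Lemma 1(a), rounds that are not cuts contribute at most $8N^{1-2/p}$. Every remaining active round is a cut with $\ell_t\le h_0$ and $g_t\le h_0$. It suffices to show that $O(nN)$ cuts have $g_t\le h_0$.

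Grünbaum (1960) proved that a closed half-space containing the centroid of a convex body contains at least a fraction $1/e>1/3$ of its volume. On a cut, the half-space $\boldsymbol\nu_t\cdot(\mathbf w-\mathbf w_t)\ge0$ misses $K_{t+1}$. Lemma 1(b) therefore gives

$$\frac{\operatorname{vol}K_{t+1}}{\operatorname{vol}K_t}\le\rho_t^n-\frac13\le\frac23\rho_t^{2n}.$$

On other rounds the ratio is at most $\rho_t^{2n}$.

Finally, $K_{T+1}$ contains the copy of $\mathbb B$ contracted toward $\mathbf m_{T+1}$ by the factor $\delta/(2k_{T+1})\ge1/(6N^3)$. Multiply the volume ratios over all rounds with $g_t\le h_0$ and apply Lemma 1(c). The number of cuts among these rounds is at most

$$\frac{2n\cdot104N+n\ln(6N^3)}{\ln(3/2)}=O(nN).\qquad∎$$

**Theorem 6** *If $n\ge4$, Centroid with $\delta=N^{-1-2/(n+1)}$ satisfies $\sum_t\ell_t^2=O\big(n\,T^{1/4-1/(n+1)}\big)$.*

**Proof** We have $Q(h)=0$ for $h\ge2$. For $2\delta\le h<2$, Eq. (1) shows that the active rounds with $\ell_t>h$ form a chain of depth $h/2$. So do the active rounds with $g_t>h$. By Lemma 2, $Q(h)\le2(16/h)^p$ with $p=(n+1)/2$. Now apply Lemma 5. ∎

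## 5. Lower Bound

The adversary will draw the algorithm toward a point of a chain, show that this point is wrong, and move on to the next point. Examples cannot be withdrawn, so each move raises the noise level needed to explain the past. The total rise must stay below the depth of the chain. We therefore need a chain nearly as long as Lemma 2 permits, ordered so that its points recede from one another slowly.

**Lemma 7** *Let $n\ge4$ and $M\ge2$ be integers, and let $h=M^{-2/(n+1)}/8$. There are $\mathbf z_i,\boldsymbol\nu_i\in\mathbb B$ for $i\le M$, and numbers $0=\beta_1\le\dots\le\beta_M\le2600M$, such that*

$$h\ \le\ \boldsymbol\nu_i\cdot(\mathbf z_i-\mathbf z_j)\ \le\ h(\beta_j-\beta_i)\qquad\text{for all }i<j. \tag{2}$$

**Proof** Put $d=n-1$, $q=M^{2/(n+1)}$ and $m=\lceil M/q\rceil$. Then $q^{d/2}=M/q$, $q^2\le M$ and $m\le M$. Let $D$ be the ball of radius $\sqrt q$ about the origin of $\mathbb R^d$. A maximal 1-separated subset of $D$ has at least $q^{d/2}$ points, since the unit balls around it cover $D$. Keep $m$ of these points.

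We first order them. For $k\ge0$, let $G_k\subseteq D$ be a smallest $3\cdot2^k$-net of $D$. The usual volume bound and $d\ge3$ give

$$|G_k|\le\max\{1,(\sqrt q/2^k)^d\}\le\max\{1,m8^{-k}\}.$$

Attach each of the $m$ points to a nearest point of $G_0$, and each point of $G_k$ to a nearest point of $G_{k+1}$, stopping at the first singleton net. List the $m$ points in depth-first order of this tree.

Two points with a common ancestor in $G_k$ are at distance at most $12\cdot2^k$. Give each consecutive pair the weight $144\cdot4^k$, where $k$ is the level of its lowest common ancestor. If any two points have their lowest common ancestor at level $k$, so does some consecutive pair between them. Their squared distance is therefore at most the total weight between them.

At most $|G_k|-1\le m8^{-k}$ consecutive pairs have level greater than $k$. The weight of the whole list is thus at most

$$144m\Big(1+\sum_{k\ge0}4^{k+1}8^{-k}\Big)=1296m.$$

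Repeat the list and truncate it to $M$ terms $\mathbf v_1,\dots,\mathbf v_M$. Term $i$ lies in copy $\tau_i=\lfloor(i-1)/m\rfloor<q$. Give each junction between copies the weight $5q$, and let $\beta_i$ be the total weight before term $i$. Then $\beta_M\le1296(M+m)+5q^2\le2600M$. For $i<j$ we have

$$1\le\|\mathbf v_i-\mathbf v_j\|^2+\tau_j-\tau_i\le\beta_j-\beta_i. \tag{3}$$

Within a copy this follows from the separation and the choice of weights. Across copies it follows from $\tau_j-\tau_i\ge1$ and $\|\mathbf v_i-\mathbf v_j\|^2\le4q$.

Finally, place the copies on successive paraboloids:

$$\mathbf z_i=\Big(\frac{\mathbf v_i}{2\sqrt q},\ -\frac{\tau_i+\|\mathbf v_i\|^2}{4q}\Big),\qquad \boldsymbol\nu_i=\Big(\frac{\mathbf v_i}{2\sqrt q},\ \frac12\Big).$$

These vectors lie in $\mathbb B$, and

$$\boldsymbol\nu_i\cdot(\mathbf z_i-\mathbf z_j)=\frac{\|\mathbf v_i-\mathbf v_j\|^2+\tau_j-\tau_i}{8q}.$$

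Since $h=1/(8q)$, Eq. (3) gives Eq. (2). ∎

**Theorem 8** *There is an absolute constant $c>0$ such that $V(n,T)\ge c\,T^{1/4-1/(n+1)}$ for all $n\ge4$ and $T\ge1$. This holds even if the algorithm is promised that $\varepsilon^\star\le3$.*

**Proof** For $T<16$ use the bound $V\ge1$ of Sec. 2. Otherwise apply Lemma 7 with $M=\lfloor T^{1/4}\rfloor$, and set

$$\eta=\frac1{10400M},\qquad \lambda_i=2+\eta h\beta_i\in[2,\,2+h/4].$$

For each $i$ define two examples.

| Example | $\mathbf x$ | $y$ | $y-\mathbf w\cdot\mathbf x$ |
|---|---|---|---|
| lure $i$ | $\eta\boldsymbol\nu_i$ | $\lambda_i+\eta\boldsymbol\nu_i\cdot\mathbf z_i$ | $\lambda_i+\eta\boldsymbol\nu_i\cdot(\mathbf z_i-\mathbf w)$ |
| strike $i$ | $-\boldsymbol\nu_i$ | $2+h-\boldsymbol\nu_i\cdot\mathbf z_i$ | $2+h-\boldsymbol\nu_i\cdot(\mathbf z_i-\mathbf w)$ |

By Eq. (2), the residual of $\mathbf z_j$ on lure $i\le j$ lies in $[\lambda_i,\lambda_j]$. Its residual on strike $i<j$ lies in $[h,2]$. So $\mathbf z_j$ fits all of these examples to within $\lambda_j$.

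The adversary runs stages $i=1,\dots,M-1$. In stage $i$ it presents lure $i$ whenever $\boldsymbol\nu_i\cdot(\mathbf z_i-\mathbf w_t)\ge h/2$. The first time this fails, it presents strike $i$ and ends the stage. It stops when some stage reaches $M^3$ lures or when all stages have ended. This takes at most $M^4\le T$ rounds. The remaining rounds repeat the last example, which leaves $\varepsilon^\star$ unchanged.

If stage $j$ reaches $M^3$ lures, then $\mathbf z_j$ shows that $\varepsilon^\star\le\lambda_j$. Each of those lures has $\ell_t\ge\eta h/2$, so the loss is at least $M^3\eta^2h^2/4=\Omega(Mh^2)$.

If all stages end, then $\mathbf z_M$ shows that $\varepsilon^\star\le2+h/4$. The algorithm's residual exceeds $2+h/2$ on every strike, so the loss is at least $(M-1)h^2/16=\Omega(Mh^2)$.

In both cases the theorem follows from $Mh^2=M^{1-4/(n+1)}/64$ and $M\ge T^{1/4}/2$. ∎

Thms. 3, 6 and 8 determine the order of $V(n,T)$ for every fixed $n$. When $n\ge\log_2T$ we have $T^{1/(n+1)}\le2$, so Thms. 4 and 8 give $V(n,T)=\Theta(T^{1/4})$ with absolute constants.

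## 6. Normalized Instances

The lures are short vectors, whereas Theorem 3 of Crammer et al. assumes instances of unit norm. We now show that this assumption gains exactly one dimension. Let $V^\circ(n,T)$ be the minimax loss of proper algorithms when $\|\mathbf x_t\|=1$ for all $t$.

Normalization makes sublevel sets thin. Suppose that $t\ge2$ and that $\{\mathbf w\in\mathbb B:F_t(\mathbf w)\le\theta\}$ contains a ball of radius $r$. The center of that ball has $F_t\le\theta-r$, so $r\le\theta-a_t$. By John's theorem, a convex body lies in the $n$-fold dilation of an inscribed ellipsoid about its center. Hence, for $\theta\ge a_t$,

$$\{\mathbf w\in\mathbb B:F_t(\mathbf w)\le\theta\}\ \text{ lies in a slab of width }2n(\theta-a_t). \tag{4}$$

This is immediate if the set has empty interior.

**Theorem 9** *For $n\le4$, $V^\circ(n,T)=O(1)$. For $n\ge5$, $V^\circ(n,T)$ is $\Omega(T^{1/4-1/n})$ and $O(n\,T^{1/4-1/n})$.*

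**Proof** For the lower bound we show that $V^\circ(n,T)\ge V(n-1,T)$. Given an algorithm for normalized instances in $\mathbb R^n$, predict in $\mathbb R^{n-1}$ with its first $n-1$ weights. After seeing $(\mathbf x_t,y_t)$, feed it the instance $(\mathbf x_t,\pm\sqrt{1-\|\mathbf x_t\|^2})$ with target $y_t$. One of the two signs makes its absolute residual at least ours, and we choose that sign. The new coordinate cannot increase $\varepsilon^\star$, so its loss is at least ours. Now apply Thm. 8.

For the upper bound with $n\ge5$, run Centroid as in Lemma 5 with $p=n/2$. Let $2\delta\le h<2$, and apply Eq. (4) with $\theta=\varepsilon^\star+\delta$ at the first round counted by $Q(h)$. All weight vectors from that round onward lie in a slab of width $6nh$. Divide it into $24n$ layers of thickness $h/4$.

As in Thm. 6, the rounds counted by $Q(h)$ are covered by two chains of depth $h/2$. Restrict either chain to one layer and project along the normal of the slab. This gives a chain of depth $h/4$ in dimension $n-1$. Lemma 2 yields $Q(h)\le48n(32/h)^{n/2}$, and Lemma 5 gives the bound.

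Thm. 3 covers $n\le3$. The case $n=4$ is proved in Appendix A. ∎

## 7. Improper and Uniclass Prediction

Two neighboring problems show the limits of Thm. 8. First, let the prediction be an arbitrary function of $\mathbf x_t$ and the past. The algorithm below compares predictors at different scales, in the manner of Lepski (1990).

**Proposition 10** *For all $n$ and $T$, some improper algorithm satisfies $\sum_t\ell_t^2=O(\log 2n)$.*

**Proof** Let $r_j=2^{-j}$ for $1\le j\le J=1+\lceil\log_4T\rceil$. Learner $j$ is given a level $\theta^j$ and predicts $c_j\in[-1,1]$. It *errs* if $|y-c_j|>\theta^j+r_j$.

When $\theta^j\ge\varepsilon^\star$, we can ensure fewer than $M_j=\min\{4^j,4nj\}$ errors. PA with parameter $\theta^j$ and clipped predictions gives the first bound. For the second, take an $r_j$-net of $\mathbb B$ with at most $2^{n(j+2)}$ points. Predict with the median of the points that have not erred, or with zero if none remain. Each error removes at least half of them, and one point never errs.

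We maintain a lower bound $a\le\varepsilon^\star$, initially zero. Let $\theta^j$ be the smallest multiple of $r_j$ greater than $a$, and restart learner $j$ whenever $\theta^j$ changes. After each round, raise $a$ if necessary to $|y|-1$, and to the level of any learner $j$ that has erred $M_j$ times since its restart. Learner $j$ thus errs at most $M_j$ times at each level.

To predict, put $b_J=c_J$, let $b_j$ be $b_{j+1}$ clipped to $[c_j-2r_j,c_j+2r_j]$, and output $b_1\in[-1,1]$.

As in Sec. 4, the first round of positive loss costs at most 4, and afterward $\varepsilon^\star-a<2$. Rounds with $\ell_t\le4r_J$ cost at most 4 in total. On any other round, $v=|y-b_1|-a=\ell_t+\varepsilon^\star-a$ lies in $(4r_j,8r_j]$ for some $j\le J$.

We claim that some learner $i\le j$ errs on such a round. By symmetry assume $y\ge b_1$. If $b_i<b_{i+1}$ for some $i<j$, take the least such $i$. Then $b_1\ge b_i=c_i+2r_i$, so $y-c_i>a+2r_i\ge\theta^i+r_i$. Otherwise $b_1\ge b_j\ge c_j-2r_j$, so $y-c_j\ge a+v-2r_j>\theta^j+r_j$.

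Charge the round to this learner $i$. Both $\ell_t$ and $\varepsilon^\star-a$ are at most $8r_i$. Hence $\theta^i$ is one of the nine multiples of $r_i$ in $(\varepsilon^\star-8r_i,\varepsilon^\star+r_i]$. The total charge is at most $576\sum_i4^{-i}M_i=O(\log2n)$. ∎

Second, consider uniclass prediction with all points $\mathbf y_t$ within distance ε of some $\mathbf u$. Here the radius can indeed be learned cheaply, even when loss is measured at the competitor's radius. Let $\mathbf w_1=\mathbf 0$. For $t\ge2$, let $\mathbf w_t$ and $r_t$ be the center and radius of the smallest ball containing the earlier points. Its center is a convex combination of the data points on its boundary, which gives the standard inequality

$$r_{t+1}^2\ge r_t^2+\|\mathbf w_{t+1}-\mathbf w_t\|^2.$$

Since $r_{t+1}\le\varepsilon$, the loss $(\|\mathbf y_t-\mathbf w_t\|-\varepsilon)_+$ is at most $\|\mathbf w_{t+1}-\mathbf w_t\|$. The first loss is at most $\|\mathbf u\|$, so the cumulative squared loss is at most $\|\mathbf u\|^2+\varepsilon^2$. By Thm. 8, no proper regression algorithm has a bound of this kind once $n\ge4$.

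## 8. Discussion

We determined the rate at which proper online regression deteriorates when the insensitivity parameter must be learned. An adversary can make an algorithm abandon about $T^{1/4}$ hypotheses, each of which it was too costly to ignore. In dimension $n$, each abandonment costs about $T^{-1/(n+1)}$ in squared loss, and the product of these two quantities is the minimax rate for $n\ge4$.

Some questions remain. Our bounds differ by a factor of up to $O(n)$ in intermediate dimensions. The algorithms store all examples, and Centroid uses exact centers of gravity. We do not know whether the optimal rate in fixed dimension can be attained with the $O(n)$ time and memory of a PA update.

## Appendix A. Normalized Instances in Dimension Four

We show that Leader has bounded loss. Let $K_t^\star=\{\mathbf w\in\mathbb B:F_t(\mathbf w)\le\varepsilon^\star\}$. These sets are nonempty and nested, and $\mathbf w_t\in K_t^\star$.

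Let $\Psi$ be the sum of the intrinsic volumes of orders 1, 2 and 3. We use their standard properties (Schneider, 2014). They are monotone, translation invariant, independent of the ambient dimension, and Lipschitz in the Hausdorff metric on compact convex subsets of a fixed ball. By Steiner's formula, compact convex sets $K'\subseteq K\subset\mathbb R^3$ satisfy

$$\operatorname{vol}(K+\mathbb B^3)-\operatorname{vol}(K'+\mathbb B^3)=O\big(\Psi(K)-\Psi(K')\big), \tag{5}$$

where $\mathbb B^3$ is the unit ball of $\mathbb R^3$.

Divide the rounds after the first positive loss into epochs on which $g_t\in(G/2,G]$, for $G=2,1,\frac12,\dots$. Rounds with $g_t=0$ form a final epoch, with $G=0$. Each nonempty epoch is an interval $[t',t'')$. We prove that its loss is

$$O\big(\Psi(K^\star_{t'})-\Psi(K^\star_{t''})+\sqrt G\big). \tag{6}$$

These bounds sum to $O(1)$.

By Eq. (4), $K^\star_{t'}$ lies in a slab of width $8G$. Let $\pi$ be the orthogonal projection onto the subspace parallel to this slab, and put $K=\pi K^\star_{t'}$ and $K'=\pi K^\star_{t''}$. Up to translation, projection moves each set by at most $8G$. Therefore

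$$\Psi(K)-\Psi(K')\le\Psi(K^\star_{t'})-\Psi(K^\star_{t''})+O(G).$$

Divide the slab into 32 layers of thickness $G/4$, using a single layer if $G=0$. Consider the active rounds of the epoch whose weight vectors lie in one layer. For such rounds $t<s$, and for $\mathbf w\in K'$,

$$\pi\boldsymbol\nu_t\cdot(\pi\mathbf w_t-\pi\mathbf w_s)\ge\ell_t,\qquad \pi\boldsymbol\nu_t\cdot(\pi\mathbf w_t-\mathbf w)\ge\ell_t-8G. \tag{7}$$

The first inequality follows from Eq. (1) and $g_s\ge G/2$. The second holds for every active round of the epoch, because $f_t\le\varepsilon^\star$ on $K^\star_{t''}$.

First take the rounds with $\|\pi\boldsymbol\nu_t\|\le\sqrt G$. Eq. (7) gives $\ell_t\le8G+2\sqrt G\le14\sqrt G$, so there are none if $G=0$. Otherwise, the vectors $\pi\boldsymbol\nu_t/\sqrt G$ make their projections a chain with depths $\ell_t/(7\sqrt G)\le2$. By Lemma 2 in dimension three, their total squared loss is $O(G)$.

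For the remaining rounds, form the caps of Lemma 2 around $\pi\mathbf w_t$, with depth $\ell_t$ and normal $\pi\boldsymbol\nu_t/\|\pi\boldsymbol\nu_t\|$. These caps are disjoint, lie in $K+\mathbb B^3$, and have volume $\Omega(\ell_t^2)$. If $8\sqrt G\ge1$, their total volume is $O(\sqrt G)$. Otherwise, the second inequality of Eq. (7) shows that they miss $K'+(1-8\sqrt G)\mathbb B^3$. By Eq. (5), their total volume is then $O(\Psi(K)-\Psi(K')+\sqrt G)$. Summing over the layers proves Eq. (6). ∎
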